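# Exact consistency threshold of the k-nearest neighbor classifier under size-dependent spatial mixing

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many neighbors the $k$-nearest neighbor classifier needs when it is trained on a rectangle of an identically distributed random field on $\mathbb Z^N$. The features have a density, and the strong mixing coefficient between sets of $a$ and $b$ sites at distance $t$ is $O(\psi(a,b)\varphi(t))$, with $\psi$ symmetric and nondecreasing and $\varphi$ of polynomial type. Among the sequences $k$ satisfying Stone's conditions, we characterize those that give weak consistency on all such fields. For each of the others we construct a strictly stationary field in the class whose Bayes risk is close to 0, while the expected error is close to 1 along a sequence of rectangles. For $\psi(a,b)=\min(a,b)$, $\varphi(t)=t^{-\theta}$ and cubes of $\hat{\mathbf n}$ sites, the threshold for $k$ is $\hat{\mathbf n}^{1-2\theta/N}$ if $\theta<N/2$ and $(\log\hat{\mathbf n})^2$ if $\theta=N/2$. If $\theta>N/2$, Stone's conditions suffice.

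**Keywords** Bayes risk · random field · $k$-nearest neighbor rule · strong mixing · branching process · lower bound.

**Mathematics Subject Classification (2010)** 62H11 · 62G20 · 60G60

## 1 Introduction

Labeled data from remote sensing, ecology or geology are recorded at sites of a region, and different sites are rarely independent. A classifier that takes a local vote may then count the same information many times, so it needs more voters than for independent data. This paper finds how many.

For i.i.d. samples of size $\hat{\mathbf n}$, the $k$-nearest neighbor rule is consistent when $k\to\infty$ and $k/\hat{\mathbf n}\to0$; see [15] and [8]. Nearest neighbor estimation on random fields goes back to [18]. Younso, Kanaya and Azhari [19] prove consistency of the classifier under a strong mixing rate $t^{-\theta}$ with $\theta>N$, provided that also $k/\sqrt{\hat{\mathbf n}}\to\infty$. A kernel-weighted rule is shown in [2] to be strongly consistent under size-dependent mixing. That result assumes bounded joint densities, $k\sim\hat{\mathbf n}^\gamma$ with $\gamma>1/2$, and $\theta$ several times larger than $N$. More recently, [3] gives rates for spatial functional regression, and [9] studies neighbor radii of mixing sequences. On the negative side, [1] shows that no density estimate is consistent for all ergodic processes, with no mixing rate prescribed. We know of no earlier necessary condition on $k$ for the mixing classes used in spatial statistics.

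We prove a lower bound on $k$ for these classes, together with a matching consistency theorem. In particular, we find the limits of Theorem 1 of [19], whose proof uses mixing only between two single sites. Under that pairwise hypothesis, the condition $k/\sqrt{\hat{\mathbf n}}\to\infty$ guarantees consistency exactly when $\theta\ge N/2$, and it can be dropped exactly when $\theta>N$.

Let $\{(X_{\mathbf i},Y_{\mathbf i})\}_{\mathbf i\in\mathbb Z^N}$ take values in $\mathbb R^d\times\{0,1\}$. All pairs have the same law $P$, and the law $\mu$ of the features has a density $f$. Let $(X,Y)$ have law $P$ and be independent of the field, and put $\eta(x)=\mathbb E(Y\mid X=x)$. The training sample $D_{\mathbf n}$ is observed on $\mathcal I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$. We set $\hat{\mathbf n}=n_1\cdots n_N$, and $\mathbf n\to\infty$ means $\min_l n_l\to\infty$.

Let $\eta_{\mathbf n}(x)$ be the mean label of the $k$ sites whose features are closest to $x$ in Euclidean distance. Ties may be broken in any measurable way. The classifier is $g_{\mathbf n}=\mathbb 1_{\{\eta_{\mathbf n}>1/2\}}$, and we always assume Stone's conditions on $k=k(\mathbf n)$:
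$$k\to\infty\quad\text{and}\quad k/\hat{\mathbf n}\to0\quad\text{as }\mathbf n\to\infty.\tag{1}$$
The error is $L_{\mathbf n}=\mathbb P\{g_{\mathbf n}(X)\ne Y\mid D_{\mathbf n}\}$ and the Bayes risk is $L^*=\mathbb E\min(\eta(X),1-\eta(X))$. Consistency means $\mathbb EL_{\mathbf n}\to L^*$. Almost sure convergence is not studied here.

## 2 Mixing conditions

For two $\sigma$-algebras, let $\alpha(\mathcal A,\mathcal C)$ be the supremum of $|\mathbb P(A\cap C)-\mathbb P(A)\mathbb P(C)|$ over $A\in\mathcal A$, $C\in\mathcal C$. Let $\rho(\mathcal A,\mathcal C)$ be their maximal correlation, so that $\alpha\le\rho$. We write $\mathcal B(E)$ for the $\sigma$-algebra generated by the field on $E$, and $|E|$ for the cardinality of $E$.

Let $\psi:(\mathbb N^*)^2\to[1,\infty]$ be symmetric and nondecreasing in each variable, with $\psi(1,1)=1$. Let $\varphi:[1,\infty)\to(0,1]$ be nonincreasing, with $\varphi(1)=1$. We assume that $\varphi$ is of *polynomial type*: for some $0<\theta_1\le\theta_2<\infty$,
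$$2^{-\theta_2}\le\varphi(2t)/\varphi(t)\le2^{-\theta_1},\qquad t\ge1.\tag{2}$$
We may and do take $\theta_1\le1$. A field as in Section 1 belongs to $\mathcal M(\psi,\varphi)$ if, for some constant $C_0$ and all disjoint, nonempty, finite $E,E'\subset\mathbb Z^N$,
$$\alpha(\mathcal B(E),\mathcal B(E'))\le C_0\,\psi(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E')).\tag{3}$$
Distances between sites are Euclidean. Stationarity is not required.

This is the usual form of spatial mixing; see [17] and [2]. The standard weights are $\min(a,b)$, from [13], and powers of $\max(a,b)$ with exponent at least 1, from [16]. The weight $\psi\equiv1$ is the one stated in [19]. It is restrictive, since for stationary fields it forces the corresponding maximal correlations to tend to zero [4]. At the other extreme is the *pairwise* weight, which equals $\infty$ except at $(1,1)$.

Consistency turns out to depend on $\psi$ only through the function
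$$\Psi(y)=\inf_{a,b\in\mathbb N^*}\psi(a,b)\sqrt{\max(1,y/a)\max(1,y/b)}\quad(y\ge1),\qquad\Psi(y)=y\quad(0\le y\le1).\tag{4}$$
It is nondecreasing and $\Psi(y)/y$ is nonincreasing. Hence it is continuous, and
$$\Psi(y)\le y,\qquad\Psi(cy)\le\max(1,c)\Psi(y).\tag{5}$$
For $\ell\ge1$ define
$$m_r=\prod_{l=1}^N\min(2^r,n_l),\qquad\Delta(\mathbf n,\ell)=\sum_{r=0}^\infty\varphi(2^r)\,\Psi(m_r/\ell).\tag{6}$$
The series converges by (2), and its first term gives $\Delta(\mathbf n,\ell)\ge1/\ell$.

## 3 Preliminary lemmas and main results

The first lemma is a form of the Hilbert space covariance inequality of [6]. It follows from the scalar bound $|\operatorname{cov}(Z,Z')|\le4\alpha\|Z\|_\infty\|Z'\|_\infty$ and Grothendieck's inequality, whose real constant is less than 2.

**Lemma 1** *Let $\xi,\xi'$ be random vectors in $\mathbb R^M$ with finitely many values, and suppose $\|\xi\|\le c$ and $\|\xi'\|\le c'$. Then*
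$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le8cc'\,\alpha(\sigma(\xi),\sigma(\xi')).$$

The second is the Graham–Pollak theorem [10].

**Lemma 2** *A partition of the edges of the complete graph on $c$ vertices into complete bipartite graphs has at least $c-1$ parts.*

The next two lemmas are proved in Section 5. Let $P_{\mathbf n}$ be the empirical measure of $D_{\mathbf n}$.

**Lemma 3** *Assume (3). Let $A_1,\dots,A_M$, with $M\le\hat{\mathbf n}$, partition $\mathbb R^d\times\{0,1\}$ into sets of $P$-measure $1/M$. Then, with $C$ depending only on $N$ and $C_0$,*
$$\mathbb E\sum_{j=1}^M|P_{\mathbf n}(A_j)-1/M|\le C\,\Delta(\mathbf n,\hat{\mathbf n}/M)^{1/4}.$$

A *chain of boxes* is a sequence $B_s=\prod_l\{0,\dots,b_{s,l}-1\}$, $s\ge0$, whose sides $b_{s,l}\le2^s$ are powers of two and are nondecreasing in $s$. Given a chain and positive numbers $a_s$, put $w_0=1$ and define $w_s>w_{s-1}$ by
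$$1-w_{s-1}/w_s=a_s\Psi(|B_s|/w_s),\qquad s\ge1.\tag{7}$$
There is a unique solution: as $w_s$ grows, the left side increases from 0 to 1, while the right side is positive, nonincreasing and tends to 0.

**Lemma 4** *Suppose that $\sum_{s\ge1}a_s\le1/2$ and $a_s\le A\varphi(2^s)$ for some constant $A$. For every $\lambda>2$ there is a strictly stationary field $\{W_{\mathbf i}\}$ with values in $[0,1]^d\cup\{*\}$ such that:*

*(i) $\mathbb P(W_{\mathbf 0}=*)\le2/\lambda$, and $W_{\mathbf 0}$ is uniform on $[0,1]^d$ given $W_{\mathbf 0}\ne*$;*

*(ii) the field satisfies (3), for some $C_0$, with $\rho$ in place of $\alpha$;*

*(iii) if $b_{s,l}\le n_l$ for all $l$, then for every Borel set $G\subset[0,1]^d$,*
$$\mathbb P(W_{\mathbf i}\in G\text{ for some }\mathbf i\in\mathcal I_{\mathbf n})\le2^N\lambda\,\hat{\mathbf n}\operatorname{vol}(G)/w_s.$$

We now state the main results, beginning with the sufficient condition.

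**Theorem 1** *Suppose that (1) and (2) hold and that*
$$\Delta(\mathbf n,k)\longrightarrow0\quad\text{as }\mathbf n\to\infty.\tag{8}$$
*Then $\mathbb EL_{\mathbf n}\to L^*$ for every field in $\mathcal M(\psi,\varphi)$.*

If $\varphi(t)=t^{-\theta}$ with $\theta>N$, then (5) gives $\Delta(\mathbf n,k)=O(1/k)$ for every $\psi$. So Theorem 1 contains ([19], Theorem 1). The next theorem shows that (8) cannot be weakened, whatever the weight and the shapes of the rectangles.

**Theorem 2** *Suppose that (1) and (2) hold and that (8) fails. For every $d\ge1$ and $\epsilon>0$ there is a strictly stationary field in $\mathcal M(\psi,\varphi)$, with $X$ uniform on $[0,1]^d$ and $\eta$ constant, such that*
$$L^*\le\epsilon\qquad\text{and}\qquad\limsup_{\mathbf n\to\infty}\mathbb EL_{\mathbf n}\ge1-\epsilon.$$
*The field satisfies (3) even with $\rho$ in place of $\alpha$.*

Thus neither smoothness of $\eta$ nor a passage to maximal correlations lowers the threshold. The field depends on the sequence $k$. Its construction lets distinct sites share a feature vector, which the hypotheses of [19] allow. Theorem 2 makes no claim about the smaller class with bounded joint densities considered in [2].

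**Corollary 1** *Let $\varphi(t)=t^{-\theta}$ and $\psi(a,b)=\min(a,b)^u\max(a,b)^v$, with $\theta>0$ and $u,v\ge0$. Put*
$$\kappa=\min\{1,\ v+\tfrac12,\ u+v\},\qquad
k^*=\begin{cases}\hat{\mathbf n}^{\,1-\theta/(N\kappa)}&\text{if }\theta<N\kappa,\\(\log\hat{\mathbf n})^{1/\kappa}&\text{if }\theta=N\kappa,\\1&\text{if }\theta>N\kappa.\end{cases}$$
*Assume (1). If $k/k^*\to\infty$, the rule is consistent on all of $\mathcal M(\psi,\varphi)$. If $k/k^*$ is bounded along a sequence of cubes tending to infinity, the conclusion of Theorem 2 holds. The same is true for the pairwise weight, with $\kappa=1$.*

## 4 Numerical examples

The values in this section come from the results above, not from simulation. Table 1 gives the exact ranges of $\theta$ in which the conditions on $k$ from [15] and [19] ensure consistency on the whole class.

| $\psi(a,b)$ | $\kappa$ | (1) suffices | (1) with $k/\sqrt{\hat{\mathbf n}}\to\infty$ suffices |
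|---|---|---|---|
| $1$ | $0$ | $\theta>0$ | $\theta>0$ |
| $\min(a,b)$ | $1/2$ | $\theta>N/2$ | $\theta\ge N/4$ |
| $\max(a,b)^v$ with $v\ge1$, or pairwise | $1$ | $\theta>N$ | $\theta\ge N/2$ |

**Table 1** Exact ranges for $\varphi(t)=t^{-\theta}$

Table 2 lists the thresholds for square regions in the plane.

| | $\theta=1/2$ | $\theta=1$ | $\theta=3/2$ | $\theta=2$ | $\theta>2$ |
|---|---|---|---|---|---|
| $\min(a,b)$ | $\hat{\mathbf n}^{1/2}$ | $(\log\hat{\mathbf n})^2$ | $1$ | $1$ | $1$ |
| pairwise | $\hat{\mathbf n}^{3/4}$ | $\hat{\mathbf n}^{1/2}$ | $\hat{\mathbf n}^{1/4}$ | $\log\hat{\mathbf n}$ | $1$ |

**Table 2** The threshold $k^*$ for $N=2$

The shape of the region also matters. For $N=2$, $n_1\le n_2$, $\theta=1$ and the pairwise weight, (8) says that $k$ is of larger order than $n_1(1+\log(n_2/n_1))$.

## 5 Proofs

**Proof of Lemma 3** We show that a sparse subsample occupies almost as many cells as an independent one would. This forces the cell frequencies to be nearly equal, a principle familiar from coincidence tests of uniformity [14].

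Write $\ell=\hat{\mathbf n}/M$ and $\tau=\Delta(\mathbf n,\ell)^{1/2}$. We may assume $\tau\le1$, and we have $1/\ell\le\tau^2$. For a finite set $E$ of sites, let $\xi(E)\in\{0,1\}^M$ indicate which cells contain an observation from $E$. Then $\|\xi(E)\|^2\le|E|$, and each coordinate has mean at most $|E|/M$.

*Step 1: two sets.* Let $E,E'$ be nonempty sets at distance at least $t\ge1$, and let $z=\max(|E|,|E'|)$. Fix $a,b\in\mathbb N^*$. Split $E$ into $\lceil|E|/a\rceil$ groups $H$ of size at most $a$, and $E'$ into $\lceil|E'|/b\rceil$ groups $H'$ of size at most $b$. By Lemma 1,
$$\mathbb E\langle\xi(H),\xi(H')\rangle\le|H||H'|/M+8C_0\psi(a,b)\varphi(t)\sqrt{|H||H'|}.$$
We have $\xi(E)\le\sum_H\xi(H)$ coordinatewise, and $\sum_H\sqrt{|H|}\le\sqrt{2z\max(1,z/a)}$ by the Cauchy–Schwarz inequality. The same holds for $E'$ with $b$. Summing over the groups and taking the infimum over $a,b$ gives
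$$\mathbb E\langle\xi(E),\xi(E')\rangle\le|E||E'|/M+16C_0\,\varphi(t)\,z\Psi(z).\tag{9}$$

*Step 2: all scales.* We use a decomposition into well-separated pairs, as in [5]. The cubes of level $r$ are the sets $2^r\mathbf j+\{1,\dots,2^r\}^N$ that meet $\mathcal I_{\mathbf n}$. There are at most $2^N\hat{\mathbf n}/m_r$ of them, and each contains at most $m_r$ sites of $\mathcal I_{\mathbf n}$. Two cubes of one level, possibly equal, are *adjacent* if their indices differ by at most 1 in each coordinate.

Let $\mathcal Q_0$ consist of the unordered pairs of distinct level 0 cubes with adjacent parents. For $r\ge1$, let $\mathcal Q_r$ consist of the unordered pairs of nonadjacent level $r$ cubes with adjacent parents. The cubes of a pair in $\mathcal Q_r$ are at distance at least $2^r$, and $|\mathcal Q_r|\le12^N\hat{\mathbf n}/m_r$. Since adjacency passes to parents, two distinct sites lie on opposite sides of exactly one pair in $\bigcup_r\mathcal Q_r$.

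Let $\Gamma\subset\mathcal I_{\mathbf n}$. For each cell, apply Lemma 2 to the sites of $\Gamma$ whose observations fall in that cell. Summing over the cells, we obtain
$$|\Gamma|-\|\xi(\Gamma)\|^2\le\sum_r\sum_{\{Q,Q'\}\in\mathcal Q_r}\langle\xi(\Gamma\cap Q),\xi(\Gamma\cap Q')\rangle.\tag{10}$$

Now form $\Gamma$ by keeping each site with probability $\pi=1-e^{-\tau/\ell}$, independently of the other sites and of the field. For a pair in $\mathcal Q_r$, the counts $Z=|\Gamma\cap Q|$ and $Z'=|\Gamma\cap Q'|$ are independent binomial variables with means at most $y=\pi m_r$. By (5), $\mathbb EZ\Psi(Z)$ is at most $\Psi(y)\mathbb EZ(1+Z/y)\le3y\Psi(y)$ if $y\ge1$, and at most $\mathbb EZ^2\le2\Psi(y)$ if $y<1$. Since $\mathbb P(Z'\ge1)\le\min(1,y)$, it follows by symmetry that
$$\mathbb E\big[\max(Z,Z')\Psi(\max(Z,Z'))\mathbb 1_{\{Z,Z'\ge1\}}\big]\le6y\Psi(y).$$
The products $ZZ'$ add up, over all pairs, to $\binom{|\Gamma|}2$, whose mean is at most $(\pi\hat{\mathbf n})^2/2$. We apply (9) conditionally on $\Gamma$ in (10) and use $\pi\le1/\ell$:
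$$\mathbb E\|\xi(\Gamma)\|^2\ge\pi\hat{\mathbf n}-\frac{(\pi\hat{\mathbf n})^2}{2M}-C\pi\hat{\mathbf n}\,\Delta(\mathbf n,\ell).$$
As $\tau-\tau^2/(2\ell)\le\pi\ell\le\tau$, this yields
$$M^{-1}\mathbb E\|\xi(\Gamma)\|^2\ge\tau-\tau^2/2-C\tau^3.\tag{11}$$

*Step 3: convexity.* The numbers $h_j=MP_{\mathbf n}(A_j)$ have average 1. Given the data, $\Gamma$ misses cell $j$ with probability $e^{-\tau h_j}$. The inequality $e^x\ge1+x+x_+^2/2$ at $x=\tau(1-h_j)$ gives
$$M^{-1}\mathbb E\|\xi(\Gamma)\|^2\le1-e^{-\tau}-\frac{\tau^2e^{-\tau}}{2M}\,\mathbb E\sum_j(1-h_j)_+^2.$$
Since $1-e^{-\tau}\le\tau-\tau^2/2+\tau^3/6$, comparison with (11) shows that $M^{-1}\mathbb E\sum_j(1-h_j)_+^2\le C\tau$. The sum in the lemma equals $2M^{-1}\sum_j(1-h_j)_+$, so its mean is at most $C\tau^{1/2}$. □

**Proof of Theorem 1** Put $h=k/\hat{\mathbf n}$ and $\omega=\Delta(\mathbf n,k)^{-1/4}$. Then $\omega\to\infty$ and $\omega^4\le k$. Partition $\mathbb R^d$ into congruent cubes $Q$ of volume $h/\omega$, and let
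$$J_{\mathbf n}=\sum_Q\sum_{y=0}^1|(P_{\mathbf n}-P)(Q\times\{y\})|.$$
We first prove that $\mathbb EJ_{\mathbf n}\to0$.

Fix a bounded box $\Lambda$, and let $M=\lceil\omega^2/h\rceil$. Only $O(\omega/h)$ cubes meet $\Lambda$. Since $P$ has no atoms, each corresponding set $Q\times\{y\}$ can be cut into pieces of mass $1/M$ and a remainder of smaller mass. Let $T$ be the complement of all the full pieces. Then $P(T)\le\mu(\Lambda^c)+O(1/\omega)$, and $T$ can also be cut into pieces of mass $1/M$.

For large $\mathbf n$ we have $\hat{\mathbf n}/M\ge k/(2\omega^2)\ge1$, so (5) gives $\Delta(\mathbf n,\hat{\mathbf n}/M)\le2\omega^{-2}$. By Lemma 3,
$$\mathbb EJ_{\mathbf n}\le C\omega^{-1/2}+2P(T).$$
Letting $\mathbf n\to\infty$ and then $\Lambda\uparrow\mathbb R^d$ proves that $\mathbb EJ_{\mathbf n}\to0$.

As in ([8], Chapter 11) and [19], we compare the neighbors of $x$ with the points in a nonrandom ball. Write $S_{x,R}$ for the closed ball with center $x$ and radius $R$. When $f(x)>0$, define $R=R(x)$ by $f(x)\operatorname{vol}(S_{x,R})=h$. If $\delta$ is the diameter of the cubes, then $R\to0$ and $\delta/R\to0$. Let $J_{\mathbf n}(x)$ be the part of $J_{\mathbf n}$ that comes from cubes meeting $S_{x,R}$. For $I\subset\{0,1\}$,
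$$P(S_{x,R-\delta}\times I)-J_{\mathbf n}(x)\le P_{\mathbf n}(S_{x,R}\times I)\le P(S_{x,R+\delta}\times I)+J_{\mathbf n}(x).\tag{12}$$

Fix $c\in(0,1)$ and let $G=\{c\le f\le1/c\}$. For large $\mathbf n$, the points $x\in G$ whose ball meets a given cube lie in a ball of volume $2^dh/c$. Hence
$$\int_Gh^{-1}J_{\mathbf n}(x)\,\mu(dx)\le2^dc^{-2}J_{\mathbf n}.$$
Since $\mu(G)\to1$ as $c\to0$, (12) and Lebesgue's differentiation theorem give, in $\mathbb P\otimes\mu$-measure,
$$h^{-1}P_{\mathbf n}(S_{x,R}\times\{1\})\to\eta(x),\qquad h^{-1}P_{\mathbf n}(S_{x,R}\times\{0,1\})\to1.$$
The set of the $k$ selected sites and the set of sites with features in $S_{x,R}$ are nested, however ties are broken. Therefore
$$|\eta_{\mathbf n}(x)-h^{-1}P_{\mathbf n}(S_{x,R}\times\{1\})|\le|h^{-1}P_{\mathbf n}(S_{x,R}\times\{0,1\})-1|.$$
By bounded convergence, $\mathbb E\int|\eta_{\mathbf n}-\eta|\,d\mu\to0$. The theorem follows from $L_{\mathbf n}-L^*\le2\int|\eta_{\mathbf n}-\eta|\,d\mu$ ([8], Theorem 2.2). □

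**Proof of Lemma 4** We build a branching population in which each family carries one feature vector. Related objects are the cluster fields of [12] and the colored random partitions of [11]. Here the offspring means are chosen, scale by scale, to use up the dependence that (3) permits.

*Step 1: construction.* Put $y_s=|B_s|/w_s$ and $p_0=1$. For $s\ge1$, define $p_s\in(0,1)$ by $-\log(1-p_s)/p_s=w_s/w_{s-1}$. The logarithmic mean of $1$ and $1-p$ is at most $1-p/2$, so (7) gives
$$p_s\le2(1-w_{s-1}/w_s)=2a_s\Psi(y_s).\tag{13}$$

A particle of level $s$ has a position $\mathbf i\in\mathbb Z^N$, a box $\mathbf i+B_s$ and a mark in $[0,1]^d$. Fix a top level $q$. At each position, place an independent Poisson number of level $q$ particles, with mean $\lambda/(p_qw_q)$, and give them independent uniform marks.

The box of a level $s\ge1$ particle is tiled by translates of $B_{s-1}$. In each tile, the particle has an independent Poisson number of children. These have level $s-1$, have that tile as their box, and inherit the mark. The means are equal across the tiles and add up to
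$$\frac{-\log(1-p_s)}{p_{s-1}}=\frac{p_sw_s}{p_{s-1}w_{s-1}}.$$
Call the level 0 particles *leaves*. Induction on the level gives three facts.

- A level $s$ particle has at least one leaf with probability $p_s$.
- Its mean number of leaves at each site of its box is $e_s=p_s/y_s$.
- The mean number of level $s$ particles at a given position with mark in $G$ is $\lambda\operatorname{vol}(G)/(p_sw_s)$.

If there is no leaf at $\mathbf i$, set $W_{\mathbf i}=*$. Otherwise let $W_{\mathbf i}$ be the mark of a leaf chosen uniformly there, independently at different sites. This field is strictly stationary. We check (i), (ii) and, for $s\le q$, (iii), with constants independent of $q$.

*Step 2: properties (i) and (iii).* The marks of the top particles are independent of the genealogy, which gives the uniformity in (i). The number $\zeta$ of leaves at $\mathbf 0$ has mean $\lambda$. Sort the ordered pairs of distinct leaves at $\mathbf 0$ by their most recent common ancestor. Pairs with no common ancestor contribute $\lambda^2$ on average. The mean number of level $s$ particles whose box contains $\mathbf 0$ is $\lambda/e_s$, and each contributes $e_s^2$ on average. Since $e_s\le2a_s$ by (5) and (13),
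$$\operatorname{var}\zeta=\lambda+\lambda\sum_{s=1}^qe_s\le2\lambda.$$
Chebyshev's inequality gives (i).

At most $2^N\hat{\mathbf n}$ translates of $B_s$ meet $\mathcal I_{\mathbf n}$ under the hypothesis of (iii). The event in (iii) requires a level $s$ particle with such a box, a mark in $G$ and at least one leaf. The mean number of these particles is at most the stated bound.

*Step 3: property (ii).* Let $\Pi_s$ be the point process of positions and marks at level $s$, counted with multiplicity. Let $\mathcal F_s=\sigma(\Pi_s,\dots,\Pi_q)$, and let $\mathcal F_s$ be trivial for $s>q$. Given $\mathcal F_{s+1}$, the process $\Pi_s$ is Poisson.

For a bounded function $F$ of $(W_{\mathbf i})_{\mathbf i\in E}$, put $d_sF=\mathbb E(F\mid\mathcal F_s)-\mathbb E(F\mid\mathcal F_{s+1})$. A level $s$ particle has a leaf in $E$ with probability at most
$$\delta_s(E)=p_s\min(1,|E|/y_s).$$
We claim that, for $1\le s\le q$,
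$$\mathbb E(d_sF)^2\le2\delta_s(E)\operatorname{var}F.\tag{14}$$

Work conditionally on $\mathcal F_{s+1}$, and let $J=\lfloor1/\delta_s(E)\rfloor$. Color the level $s$ particles independently and uniformly with $J$ colors. The color classes $\Pi^1,\dots,\Pi^J$ are i.i.d. Poisson processes. Allow only particles of color 1 to produce leaves in $E$, and multiply by $J$ their probabilities of all nonempty leaf configurations in $E$. This is possible because $J\delta_s(E)\le1$, and it does not change the joint law of $\Pi_s$ and $F$.

In this realization, $\mathbb E(F\mid\Pi^1,\dots,\Pi^J)=\Phi(\Pi^1)$ for some function $\Phi$. By symmetry,
$$\mathbb E(F\mid\Pi_s)=\mathbb E\Big(J^{-1}\sum_{j=1}^J\Phi(\Pi^j)\,\Big|\,\Pi_s\Big).$$
The variance of the right side is at most $J^{-1}\operatorname{var}\Phi(\Pi^1)\le J^{-1}\operatorname{var}F$. (Compare the maximal correlation of partial sums in [7].) As $1/J\le2\delta_s(E)$, averaging over $\mathcal F_{s+1}$ proves (14).

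Now let $F'$ be a bounded function of the field on $E'$, with $\operatorname{dist}(E,E')=t\ge1$. Let $s(t)$ be the least $s\ge1$ with $\sqrt N2^s\ge t$. No box of level $s(t)-1$ or lower meets both sets. By the Poisson property, $F$ and $F'$ are independent given $\mathcal F_{s(t)}$. Orthogonality of martingale differences, (14) and (13) give
$$|\operatorname{cov}(F,F')|\le\sum_{s=s(t)}^q|\mathbb E(d_sF\,d_sF')|\le\sum_{s\ge s(t)}\frac{4a_s\Psi(y_s)\sqrt{\operatorname{var}F\operatorname{var}F'}}{\sqrt{\max(1,y_s/|E|)\max(1,y_s/|E'|)}}.$$
By (4), $\Psi(y_s)$ divided by the denominator is at most $\psi(|E|,|E'|)$. By (2), $\sum_{s\ge s(t)}a_s\le CA\varphi(t)$. This proves (ii).

*Step 4: the limit.* Regard $*$ as an isolated point. The configuration space is then compact and metrizable, so the laws converge weakly along a sequence $q\to\infty$. Stationarity and (i) pass to the limit. The covariance bound passes to the limit for continuous $F,F'$, and extends to all square integrable functions by density. For relatively open $G$ the event in (iii) is open, so its bound also passes to the limit. Outer regularity extends it to Borel sets. □

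**Proof of Theorem 2** It is enough to prove the statement with $3\epsilon$ in place of $\epsilon$, for $\epsilon<1/4$. Since (8) fails, there are $\delta>0$ and a sequence $\mathcal N$ of indices tending to infinity along which $\Delta(\mathbf n,k)\ge\delta$. Put
$$\lambda=\frac2\epsilon,\qquad K=\frac{2^{N+2}}{\epsilon^3},\qquad\delta'=\frac{\delta}{2^NK},\qquad\gamma=\frac{\theta_1}N,\qquad A=\frac4{\gamma\delta'}.$$
As $\sum_s\varphi(2^s)<\infty$, we can choose $s_0$ and numbers $0<a_s\le A\varphi(2^s)$, with equality for $s>s_0$, such that $\sum_sa_s\le1/2$.

*Step 1: choice of the boxes.* We construct a chain of boxes, levels $s_0<s_1<\cdots$ and indices $\mathbf n^{(j)}\to\infty$ in $\mathcal N$ such that, for $j\ge1$,
$$b_{s_j,l}\le n_l^{(j)}\ \text{ for all }l,\qquad w_{s_j}\ge Kk(\mathbf n^{(j)}).\tag{15}$$
For $s\le s_0$ take $b_{s,l}=2^s$. Suppose that the chain is built up to level $s_{j-1}$.

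For $\mathbf n\in\mathcal N$, let $n'_l$ be the largest power of two not exceeding $n_l$, and put
$$m'_r=\prod_l\min(2^r,n'_l),\qquad\bar w=Kk(\mathbf n),\qquad z_r=\varphi(2^r)\Psi(m'_r/\bar w).$$
Since $m'_r\ge2^{-N}m_r$, (5) gives $\sum_rz_r\ge\delta'$. Let $r^*=s_{j-1}+1+\lfloor N^{-1}\log_2\bar w\rfloor$. Then
$$\sum_{r\le r^*}z_r\le\sum_{r\ge0}\varphi(2^r)\min\big(2^{rN}/\bar w,\ 2^{(s_{j-1}+1)N}\big),$$
and the right side tends to 0 along $\mathcal N$ by dominated convergence.

Choose $\mathbf n^{(j)}\in\mathcal N$ for which this sum is at most $\delta'/4$ and all sides are at least $2^{s_{j-1}}$. Then choose $s_j>r^*$ with
$$\sum_{r^*<r\le s_j}z_r\ge\delta'/2.\tag{16}$$
For $s_{j-1}<s\le s_j$ set $b_{s,l}=\min(2^s,n'_l)$. This extends the chain and gives the first part of (15).

Suppose that $w_{s_j}<\bar w$. For $s_{j-1}<s\le s_j$ define
$$i(s)=\lfloor N^{-1}\log_2(\bar w/w_s)\rfloor\ge0,\qquad r(s)=s+i(s).$$
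The sequence $r(s)$ starts at or below $r^*$, ends at or above $s_j$, and increases by at most 1 at each step. It therefore takes every integer value in $(r^*,s_j]$. Moreover,
$$\frac{|B_s|}{w_s}\ge\frac{m'_{r(s)}}{2^{Ni(s)}w_s}\ge\frac{m'_{r(s)}}{\bar w},\qquad\varphi(2^s)\ge2^{\theta_1i(s)}\varphi(2^{r(s)})\ge\frac12\Big(\frac{\bar w}{w_s}\Big)^\gamma\varphi(2^{r(s)}).$$
Using (7) and $1-x^\gamma\ge\gamma(1-x)$ on $[0,1]$, we get
$$\Big(\frac{w_s}{\bar w}\Big)^\gamma-\Big(\frac{w_{s-1}}{\bar w}\Big)^\gamma\ge\gamma\Big(\frac{w_s}{\bar w}\Big)^\gamma A\varphi(2^s)\Psi\Big(\frac{|B_s|}{w_s}\Big)\ge\frac{\gamma A}2z_{r(s)}.$$
Summing over $s$ and using (16) gives $1>\gamma A\delta'/4=1$, a contradiction. So (15) holds.

*Step 2: the labeled field.* Take $\{W_{\mathbf i}\}$ from Lemma 4. Let the $U_{\mathbf i}$ be uniform on $[0,1]^d$ and the $\chi_{\mathbf i}$ be Bernoulli with mean $\epsilon$, all independent of each other and of $\{W_{\mathbf i}\}$. Define
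$$(X_{\mathbf i},Y_{\mathbf i})=\begin{cases}(U_{\mathbf i},0)&\text{if }\chi_{\mathbf i}=1\text{ or }W_{\mathbf i}=*,\\(W_{\mathbf i},1)&\text{otherwise.}\end{cases}$$
This field is strictly stationary. By (i), $X$ is uniform and independent of $Y$, and $L^*\le\mathbb P(Y=0)\le2\epsilon$.

Functions of the new field on disjoint sets $E,E'$ are independent given $\{W_{\mathbf i}\}$. Their conditional means depend only on the $W_{\mathbf i}$ in $E$ and in $E'$ respectively, and have no larger variances. Hence the new field inherits (ii).

*Step 3: the error.* Let $\mathbf n=\mathbf n^{(j)}$ with $j$ large, and fix $x\in[0,1]^d$. By (1) there is a closed ball $S$ centered at $x$ with $\mu(S)=2k/(\epsilon\hat{\mathbf n})$. The number of training sites with $\chi_{\mathbf i}=1$ and $U_{\mathbf i}\in S$ is binomial with mean $2k$. It is smaller than $k$ with probability at most $2/k$. By (iii) and (15), the probability that $W_{\mathbf i}\in S$ for some training site is at most $2^{N+1}\lambda/(\epsilon K)=\epsilon$.

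Outside these two events, the $k$ neighbors of $x$ all lie in $S$ and have label 0. Therefore
$$\mathbb EL_{\mathbf n}\ge\mathbb P(Y=1)\int\mathbb P(g_{\mathbf n}(x)=0)\,\mu(dx)\ge(1-2\epsilon)(1-\epsilon-2/k).$$
Letting $j\to\infty$ completes the proof. □

**Proof of Corollary 1** For an integer $y\ge1$, symmetry and monotonicity allow us to restrict (4) to $1\le a\le b\le y$. The expression to minimize is then $y\,a^{u-1/2}b^{v-1/2}$. Its logarithm is affine in $(\log a,\log b)$, so the minimum is attained at $(1,1)$, $(1,y)$ or $(y,y)$, and it equals $y^\kappa$. By (5), $\Psi(y)$ is of exact order $y^\kappa$ for all $y\ge1$. For the pairwise weight, $\Psi(y)=y$.

If $\kappa=0$, (8) follows from $k\to\infty$ by dominated convergence. Let $\kappa>0$. By dominated convergence again, the terms with $m_r\le k$ contribute $o(1)$ both to $\Delta(\mathbf n,k)$ and to $\sum_r2^{-r\theta}(m_r/k)^\kappa$. Thus (8) is equivalent to
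$$k^{-\kappa}\sum_{r\ge0}2^{-r\theta}m_r^\kappa\longrightarrow0.$$
We have $m_r\le\min(2^{rN},\hat{\mathbf n})$, with equality for cubes. Summing the geometric series shows that the last sum is $O((k^*)^\kappa)$ for all rectangles, and of exactly that order for cubes. Theorems 1 and 2 now apply. □
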